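# Hierarchical Model Decomposition by Local Feedback: Exact Global Models of Least Order for Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed design of glocal (global/local) controllers, a coordinator works on a reduced-order model while each cluster is equipped independently. The hierarchical model decomposition behind this method requires special network symmetry. This paper shows that local feedback can create the decomposition, and determines how small the global model can be. The clusters are linear, time-invariant, exactly known, and stabilizable and detectable through their control and interaction channels together. Each such cluster can be turned by local output feedback into a model of an explicit order $\nu$, with stable hidden modes, and that model can be turned back into the cluster. Independent design then attains every closed-loop map on the interaction channels that centralized design attains. Other signals are stabilized but not optimized. For a minimal cluster, no linear time-invariant scheme that preserves stability and stabilizability in every surrounding network can use fewer states or fewer communication channels. The order $\nu$ may equal that of the cluster. For swing networks with generic parameters, collocated angle sensors, and a connectivity condition, it is twice the number of generators on a shortest system of disjoint paths from the tie-lines to the controlled generators, whatever the cluster size.

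## I. Introduction

A large network is rarely controlled by one authority. Its operators choose and revise their own subcontrollers, and the network must remain stable for every combination of their choices. This is the problem of *distributed design* [2]. It is natural for the glocal structure [3], in which local subcontrollers are supplemented by one coordinator.

Sasahara, Ishizaki, Imura, Sandberg, and Johansson [1] solved this problem for networks that admit a *hierarchical model decomposition*, that is, a cascade of local models and a low-order global model. Three questions remain.

- The decomposition exists only if each cluster excites nothing but synchronized motion in the others. In its robust extension, the coordinator must also stabilize an error system as large as the network. Is there an exact low-order global model without symmetry?
- The guarantee concerns stability. How much performance is lost relative to centralized design?
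- What can be done for other information structures? This is listed as open in [1].

All three depend on what the global designer must know about a cluster. We answer this by treating the hierarchy as something the local subcontroller produces. That subcontroller makes the cluster look like a smaller system, in a way that the coordinator can undo. The least possible order is

$$
\nu=\operatorname{codim}\mathcal V+\dim(\mathcal S\cap\mathcal V).\tag{1}
$$

Here $\mathcal V$ consists of the states that the local actuators can bring to rest without disturbing the neighbors. Its dual $\mathcal S$ consists of the directions that the local sensors cannot track when the interaction is unknown.

The contributions, all for finite-dimensional linear time-invariant (LTI) clusters, are as follows.

1. We construct a reversible reduction to order $\nu$ for every cluster of a stabilizable network, using only that cluster's model. The resulting distributed design loses nothing on the interaction channels, which may include any disturbances and regulated outputs (Theorems 1 and 2).
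2. For a minimal cluster, we prove that the order and the channel counts are optimal even if only stability and stabilizability must be preserved in every surrounding network. The hierarchical structure itself is also necessary (Theorem 3). Theorem 4 gives a counterpart for one fixed network.
3. The reduction is exact for every communication structure between clusters (Theorem 5). For interaction outputs without feedthrough, it can be iterated over several levels without losing optimality (Proposition 2).
4. We evaluate $\nu$ for two classes of heterogeneous swing networks, including underactuated ones (Proposition 3).

### Related work

Retrofit control [4] gives local subcontrollers that leave the interaction dynamics unchanged, so the model seen from outside keeps its order.

Design on a smaller system, followed by refinement through an interface, is the subject of hierarchical abstraction [5], [7] and its compositional versions [8]. Recent developments include data-driven constructions [10] and a categorical theory of model hierarchies [11]. Reduction by bisimulation is treated in [6], and the dynamics achievable by interconnection with a controller in [9]. Approximate reduction that preserves network interfaces is studied in [12]. To our knowledge, none of these determines the least order of a model that is exact in both directions under output feedback and internal stability.

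Our tools are classical. The subspaces $\mathcal V$ and $\mathcal S$ come from disturbance decoupling [13], [15]. Projecting closed-loop invariant subspaces onto the plant follows [14]. Virtual actuators appear in fault-tolerant control [16], and the removal of redundant channels is a form of squaring down [17]. It is also well known that unstable zeros impose interpolation constraints on closed-loop maps [18], and (1) is related in spirit to minimal rational interpolation [19]. The new results are the reversible construction and the matching lower bound.

### Organization and Notation

Sec. II formulates the problems. Sec. III presents the decomposition and the design method, and Sec. IV proves optimality. Sec. V treats other information structures, Sec. VI gives examples, and Sec. VII concludes. Proofs are in the Appendix.

Unless stated otherwise, all systems are real, proper, finite-dimensional, and LTI. An interconnection is *stable* if it is well posed and its state matrix is Hurwitz. The rank of a transfer matrix is its normal rank. The *transpose* of a system is obtained by transposing its realization.

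## II. Problem Formulation

### A. Motivating Example

Consider a connected cluster of generators

$$
m_k\ddot\theta_k+d_k\dot\theta_k+\sum_l\alpha_{kl}(\theta_k-\theta_l)=v_k+u_k
$$

with arbitrary positive parameters. Suppose that only generator 1 has a tie-line, an actuator, and an angle sensor. In general no two generators are synchronized, so the decomposition of [1] is unavailable.

Let the local subcontroller run a copy $\tilde\theta$ of the other generators, driven by $\theta_1$, and apply

$$
u_1=\hat u+\sum_l\alpha_{1l}(\theta_1-\tilde\theta_l).
$$

The error of the copy decays independently of all other signals. Up to this transient, the rest of the network sees

$$
m_1\ddot\theta_1+d_1\dot\theta_1=v_1+\hat u .
$$

Nothing is lost, because the same feedback with the opposite sign turns this second-order model back into the cluster.

The example relies on the actuator and sensor being at the tie-line. We seek the corresponding construction, and its limits, for an arbitrary cluster.

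### B. System Description

The network consists of clusters $\Sigma_1,\dots,\Sigma_N$. Omitting the index, each is

$$
\Sigma:\quad
\begin{cases}
\dot x=Ax+Lv+Bu,\\
w=\Gamma x+D_0v+D_1u,\\
y=Cx+D_2v,
\end{cases}
\qquad x\in\mathcal X=\mathbb R^n .\tag{2}
$$

The pair $(u,y)$ is the control channel. The pair $(v,w)$ is the interaction channel, or *port*. A feedthrough from $u$ to $y$ is omitted because it can be subtracted locally. We write $G_{wu}$ for the transfer matrix from $u$ to $w$, and similarly for the others, and set

$$
r_u=\operatorname{rank}G_{wu},\qquad r_y=\operatorname{rank}G_{yv}.
$$

With signals stacked over the clusters, the interconnection is

$$
v=Mw+M_dd,\qquad z=M_zw,\tag{3}
$$

and is assumed well posed. The ports therefore carry the tie-line signals, together with any disturbance $d$ and regulated output $z$ whose performance is to be preserved.

**Assumption 1.** The system (2) is stabilizable from $(v,u)$ and detectable from $(w,y)$.

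This is necessary for any controller to stabilize the network. A cluster need not be stabilizable by its own actuators. We call $\Sigma$ *minimal* if it is controllable from $(v,u)$ and observable from $(w,y)$. Under Assumption 1, passing to a minimal realization discards only stable modes that no feedback can move.

A *local subcontroller* $K$ is a system with inputs $(y,\hat u)$ and outputs $(u,\hat y)$. The controlled cluster, from $(v,\hat u)$ to $(w,\hat y)$, is denoted by $\Sigma\star K$. The *global subcontroller* $K_0$ maps $(\hat y_i)_i$ to $(\hat u_i)_i$. The topology is a star, as in [1], but the global signals need not be averages and broadcasts.

A *model* $\hat\Sigma$ is any system of the form (2) with the same port and with control channel $(\hat u,\hat y)$. The *global model* $\Xi_0$ is the interconnection of $\hat\Sigma_1,\dots,\hat\Sigma_N$ through (3).

### C. Problem Formulation

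**Problem 1.** From $\Sigma_i$ alone, construct a model $\hat\Sigma_i$ and a set $\mathcal K_i$ of local subcontrollers. Let $\mathcal K_0$ be the set of all stabilizing controllers of $\Xi_0$. Every tuple in $\mathcal K_0\times\dots\times\mathcal K_N$ must stabilize the network. Every map from $d$ to $z$ achieved by a centralized stabilizing controller must be achieved by some such tuple.

The choice $\hat\Sigma_i=\Sigma_i$ is a solution that reduces nothing. This leads to the second problem.

**Problem 2.** Determine the least order of $\hat\Sigma_i$ and the least dimensions of $\hat u_i$ and $\hat y_i$.

## III. Distributed Design via Reversible Decomposition

### A. Definition of Reversible Decomposition

**Definition 1 (Decomposition by Feedback).** A local subcontroller $K$ *decomposes $\Sigma$ with model $\hat\Sigma$* if, in suitable state coordinates, $\Sigma\star K$ is

$$
\begin{aligned}
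\dot\xi_{\rm up}&=A_{\rm up}\xi_{\rm up},\\
\dot\xi_0&=\hat A\xi_0+\hat Lv+\hat B\hat u+*\,\xi_{\rm up},\\
\dot\xi_{\rm dn}&=A_{\rm dn}\xi_{\rm dn}+*\,(\xi_{\rm up},\xi_0,v,\hat u),\\
w&=\hat\Gamma\xi_0+\hat D_0v+\hat D_1\hat u+*\,\xi_{\rm up},\\
\hat y&=\hat C\xi_0+\hat D_2v+*\,\xi_{\rm up},
\end{aligned}\tag{4}
$$

where $A_{\rm up}$ and $A_{\rm dn}$ are Hurwitz and each $*$ is some linear map. We write $\Sigma\succeq\hat\Sigma$ if such a $K$ exists. The model is *reversible* if also $\hat\Sigma\succeq\Sigma$.

The decomposition of [1] places the local dynamics upstream of the global dynamics. Definition 1 also allows a local tier downstream.

**Lemma 1.**

(a) If $K$ decomposes $\Sigma$ with model $\hat\Sigma$, then replacing $\hat\Sigma$ by $\Sigma\star K$ in any interconnection changes neither stability nor any external transfer matrix.

(b) The relation $\succeq$ is transitive and is preserved by transposition.

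(c) If $\Sigma\succeq\hat\Sigma$ and $\hat\Sigma$ satisfies Assumption 1, then so does $\Sigma$.

### B. Existence and Explicit Representation

Let $\mathcal V$ be the set of initial states from which, with $v=0$, some smooth input gives $w\equiv0$ and $x(t)\to0$. Let $\mathcal S$ be the orthogonal complement of the corresponding subspace for the transposed cluster.

These are the standard stabilizability and detectability subspaces of geometric control [13]. There exist $F$ and $H$ such that, with $A_F=A+BF$ and $A_H=A+HC$,

$$
A_F\mathcal V\subset\mathcal V,\qquad(\Gamma+D_1F)\mathcal V=0,\qquad A_F\text{ is Hurwitz on }\mathcal V,\tag{5}
$$

$$
A_H\mathcal S\subset\mathcal S,\qquad\operatorname{im}(L+HD_2)\subset\mathcal S,\qquad A_H\text{ is Hurwitz on }\mathcal X/\mathcal S.\tag{6}
$$

Define $\nu$ by (1).

**Theorem 1 (Existence).** Under Assumption 1, $\Sigma$ has a reversible model with $\nu$ states, $r_u$ control inputs, and $r_y$ measured outputs.

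In particular, $\dim\hat u\le\dim w$ and $\dim\hat y\le\dim v$, however many actuators and sensors the cluster has.

To interpret $\nu$, put $a=\operatorname{codim}\mathcal V$ and $b=\dim\mathcal S$. Then $\max(a,b)\le\nu\le a+b$. If $G_{wu}$ has full row rank, $a$ is the number of zeros of $(A,B,\Gamma,D_1)$ in the closed right half-plane and at infinity, counted with multiplicity [20]. The dual statement holds for $b$. When both rank conditions hold, the number of poles does not enter these bounds.

The state reduction is a truncation along subspaces chosen as follows.

1. Give $\mathcal V$ an inner product in which $\langle A_Fx,x\rangle<0$ for $x\ne0$. Let $\mathcal W$ be the orthogonal complement of $\mathcal S\cap\mathcal V$ in $\mathcal V$.
2. Give $\mathcal X/\mathcal S$ an inner product in which $\langle A_Hx,x\rangle<0$ for $x\ne0$. Let $\mathcal X_0\subset\mathcal X$ be the preimage of the orthogonal complement of $(\mathcal S+\mathcal V)/\mathcal S$.

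Both inner products come from Lyapunov equations. The quotient map takes $\mathcal W$ isomorphically onto $(\mathcal S+\mathcal V)/\mathcal S$. Hence

$$
\mathcal X=\mathcal X_0\oplus\mathcal W,\qquad \mathcal S\subset\mathcal X_0,\qquad\dim\mathcal X_0=\nu .
$$

Let $\Pi$ be the projection onto $\mathcal X_0$ along $\mathcal W$, and let $\bar\Pi=I-\Pi$.

**Proposition 1.** For any subspaces satisfying (5) and (6), the system

$$
\hat\Sigma:\quad
\begin{cases}
\dot\xi=\Pi(A\xi+Lv+B\hat u),\\
w=\Gamma\xi+D_0v+D_1\hat u,\\
\hat y=C\xi+D_2v,
\end{cases}
\qquad\xi\in\mathcal X_0,\tag{7}
$$

is a reversible model of $\Sigma$.

### C. Controller Implementation

A local subcontroller can supply an extra actuator for every direction in $\mathcal V$, and an extra sensor for the state modulo $\mathcal S$. Write $[\xi]$ for the class of $\xi$ in $\mathcal X/\mathcal S$.

**Lemma 2.** For any subspaces satisfying (5) and (6), the local subcontroller

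$$
\begin{aligned}
\dot\eta&=A_F\eta-g,& u&=u'+F\eta,\\
\dot h&=A_Hh+[Bu'+g-Hy'],& y'&=y-C\eta,
\end{aligned}\tag{8}
$$

with $\eta\in\mathcal V$ and $h\in\mathcal X/\mathcal S$, decomposes $\Sigma$ with model

$$
\Sigma^+:\quad
\begin{cases}
\dot\xi=A\xi+Lv+Bu'+g,\\
w=\Gamma\xi+D_0v+D_1u',\\
y'=C\xi+D_2v,\qquad h=[\xi].
\end{cases}
$$

The control inputs of $\Sigma^+$ are $u'$ and $g\in\mathcal V$. Its measured outputs are $y'$ and $h$.

Since $\bar\Pi\mathcal S=0$, the map

$$
\varphi(h,y',u')=\bar\Pi(A_Hh-Hy'+Bu')
$$

is well defined. The local subcontroller that produces (7) consists of (8) and

$$
u'=\hat u,\qquad \hat y=y',\qquad g=-\varphi(h,y',u')-\bar\Pi h.\tag{9}
$$

It does not require $v$ to be measured.

We can now solve Problem 1.

**Theorem 2 (Distributed Design without Loss).** Let every cluster satisfy Assumption 1, and take $\hat\Sigma_i$ from Theorem 1. Let $\mathcal K_i$ be the nonempty set of local subcontrollers that decompose $\Sigma_i$ with model $\hat\Sigma_i$. Then $\Xi_0$ has order $\sum_i\nu_i$, and:

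(a) Every tuple in $\mathcal K_0\times\dots\times\mathcal K_N$ stabilizes the network.

(b) The closed-loop map from $d$ to $z$ depends only on $K_0$. As $K_0$ ranges over $\mathcal K_0$, it ranges over exactly the maps achieved by centralized stabilizing controllers.

*Remark.* The local designer has more freedom than the choice of $F$ and $H$. There are $\dim y-r_y$ independent vectors $c$ with $c^{\sf T}C\mathcal S=0$ and $c^{\sf T}D_2=0$. For these, $c^{\sf T}(y'-Ch)$ depends only on the autonomous observer error in (8). Adding this signal to $u'$ through any stable filter only enlarges the upstream tier. This is the retrofit mechanism of [4], and it can be used to attenuate disturbances inside the cluster.

## IV. Optimality of the Decomposition

We now allow any scheme, whether or not it is hierarchical by construction. A local designer does not know the rest of the network, so we represent it by an arbitrary *environment* $\mathcal E$. This is a system with inputs $(w,u_{\mathcal E},d)$ and outputs $(v,y_{\mathcal E},z)$.

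A controller for $(\Sigma,\mathcal E)$ maps $(y,y_{\mathcal E})$ to $(u,u_{\mathcal E})$. Let $\mathcal T(\Sigma,\mathcal E)$ be the set of maps from $d$ to $z$ obtained with stabilizing controllers.

**Definition 2 (Soundness and Completeness).** A pair $(K,\hat\Sigma)$ is *sound* if, for every $\mathcal E$, each controller that stabilizes $(\hat\Sigma,\mathcal E)$ also stabilizes $(\Sigma\star K,\mathcal E)$. The model $\hat\Sigma$ is *complete* if $(\hat\Sigma,\mathcal E)$ can be stabilized whenever $(\Sigma,\mathcal E)$ can.

Neither condition mentions performance or a cascade. By Lemma 1, a reversible model and any subcontroller producing it satisfy both.

**Theorem 3 (Necessity and Least Order).** Let $\Sigma$ be minimal.

(a) If $\hat\Sigma$ is minimal and $(K,\hat\Sigma)$ is sound, then $\Sigma\star K$ has the hierarchical form (4).

(b) If $(K,\hat\Sigma)$ is sound and $\hat\Sigma$ is complete, then $\hat\Sigma$ has McMillan degree at least $\nu$, at least $r_u$ control inputs, and at least $r_y$ measured outputs.

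(c) The same bounds hold for every model with $\mathcal T(\hat\Sigma,\mathcal E)=\mathcal T(\Sigma,\mathcal E)$ for all $\mathcal E$.

Theorems 1 and 3 solve Problem 2, and the three minima are attained together. Preserving all port performance needs no more states than preserving stability and stabilizability alone.

For a minimal cluster, part (b) shows that the model of Theorem 1 is minimal. By part (a), $\mathcal K_i$ then contains every local subcontroller that is sound for this model, so it cannot be enlarged.

The lower bound rests on the following fact.

**Lemma 3.** Let $\Sigma$ be minimal, and let $\Sigma\star K$ be stabilizable and detectable. Suppose that its transfer matrices from $\hat u$ to $w$ and from $v$ to $\hat y$ have ranks $r_u$ and $r_y$. Then its McMillan degree is at least $\nu$.

If performance on all ports is to be preserved, knowing the whole network does not help the local designers.

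**Theorem 4 (Fixed Network).** Consider a stabilizable network of minimal clusters with $M_d=I$, $M_z=I$, $\sum_ir_{u,i}>0$, and $\sum_ir_{y,i}>0$. Let $K_1,\dots,K_N$ be any local subcontrollers that leave the network well posed. Suppose that stabilizing choices of $K_0$ achieve every map from $d$ to $z$ that centralized design achieves. Then the transfer matrix from $(d,\hat u)$ to $(z,\hat y)$ has McMillan degree at least $\sum_i\nu_i$.

## V. Extension to Other Information Structures

### A. Communication Constraints

An *information structure* is a prescribed communication system joining $N$ stations, and possibly further stations such as a coordinator. Station $i$ is a freely designed system connected to $(u_i,y_i)$ and to its own communication terminals. Examples are decentralized control and message passing on a directed graph.

**Theorem 5 (Invariance of the Design Problem).** Let each $\hat\Sigma_i$ be a reversible model of $\Sigma_i$. For every information structure, the original network and $\Xi_0$ have the same set of maps from $d$ to $z$ achievable by stabilizing controllers with that structure. A controller for one is converted into a controller for the other station by station.

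Thus a structured synthesis problem on the ports, convex or not, is equivalent to one with $\sum_i\nu_i$ plant states. The local subcontrollers remain independently selectable. The structured problem on $\Xi_0$ still has to be solved.

### B. Several Levels

A group of clusters is itself a cluster. Its port consists of the signals that it exchanges with the outside, including its share of $d$ and $z$.

**Proposition 2.** Suppose that $D_0=0$ and $D_1=0$ for all members of a group, and that the group satisfies Assumption 1. The interconnection of the members' models from Theorem 1 is a reversible model of the group. The minimal realizations of this interconnection and of the group have the same $\nu$.

Hence designers may be arranged in a tree. Each sees only the models reported by its children, yet reports a model as small as full knowledge would allow.

## VI. Examples

### A. Generic Clusters

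Let all feedthroughs vanish and let $\dim v=\dim w=q$, with all signal dimensions at most $n$. Nonsquare systems generically have no finite zeros [21], which gives a sharp threshold.

- If $\dim u>q$ and $\dim y>q$, then generically $\mathcal V=\ker\Gamma$ and $\mathcal S=\operatorname{im}L$. Hence $\nu=q$.
- If $\dim u<q$ or $\dim y<q$, then generically $\mathcal V=0$ or $\mathcal S=\mathcal X$, respectively. Hence $\nu=n$, and Theorem 3 rules out any exact reduction of order.

### B. Motivating Example Revisited

Consider a cluster of $r$ generators,

$$
\mathsf M\ddot\theta+\mathsf D\dot\theta+\Lambda\theta=Pv+P_{\mathcal A}u,\qquad w=P^{\sf T}\theta,\qquad y=P_{\mathcal A}^{\sf T}\theta .\tag{10}
$$

Here $\mathsf M=\operatorname{diag}(m_k)$ and $\mathsf D=\operatorname{diag}(d_k)$ are positive, and $\Lambda$ is symmetric. The matrix $P_{\mathcal A}$ consists of the coordinate vectors of the set $\mathcal A$ of controlled generators. For a set $U$ of generators, $\partial U$ denotes its neighbors outside $U$.

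**Proposition 3.**

(a) Let $P$ have full column rank $q$, let $\operatorname{im}P\subset\operatorname{im}P_{\mathcal A}$, and let $\Lambda$ be positive definite on $\ker P^{\sf T}$. Then $\nu=2q$.

(b) Let $\Lambda$ be the Laplacian of a connected graph with weights $\alpha_{kl}$, and let $P=P_{\mathcal B}$ for a nonempty set $\mathcal B$ of tie-line generators. Suppose that

$$
|\partial U\setminus\mathcal B|>|U\cap\mathcal B|\quad\text{whenever } U\cap\mathcal A=\emptyset\text{ and }U\cap\mathcal B\ne\emptyset.\tag{11}
$$

Then there are $|\mathcal B|$ vertex-disjoint paths from $\mathcal B$ to $\mathcal A$. Let $\ell$ be the least total number of generators on such paths. For almost all positive $(m_k,d_k,\alpha_{kl})$, the cluster is minimal and $\nu=2\ell$.

In the nine-generator example of [1], each cluster interacts through $P=\mathbf 1$. With angle measurements, part (a) gives an exact global model of order six for arbitrary inertias and dampings. This includes the perturbed parameters for which [1] finds no exact decomposition.

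Part (b) covers clusters with few actuators. For instance, (11) holds for every 2-connected cluster with one tie-line generator and at least two controlled generators. Generically, the least order is then $2(1+\delta)$, where $\delta$ is the distance from the tie-line generator to the nearest controlled one.

## VII. Conclusion

Local feedback gives every stabilizable LTI network a hierarchical decomposition that preserves all achievable port behavior. For minimal clusters, the least order of the global model is the sum of the numbers (1). The hierarchy is forced by the requirement of stability in every environment.

Two limitations should be noted. Signals outside the port, such as control effort, are not optimized. Adding them to the port preserves them but may raise $\nu$. Also, the local subcontroller cancels stable zero dynamics using an exact model, and we have given no robustness margin that is uniform over $\mathcal K_0$. The trade-off between order and such a margin remains open.

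## Appendix: Proofs

*Proof of Lemma 1.* The systems $\hat\Sigma$ and $\Sigma\star K$ have the same feedthrough and the same transfer matrix. In any interconnection, $\xi_{\rm up}$ is autonomous and $\xi_{\rm dn}$ drives only itself. The closed-loop state matrix is therefore block triangular. Its diagonal blocks are $A_{\rm up}$, the state matrix obtained with $\hat\Sigma$, and $A_{\rm dn}$. This proves (a).

Apply the same observation to a second local subcontroller, and merge the two upstream tiers and the two downstream tiers. This gives transitivity. The composite subcontroller is well posed, because (4) implies that $K$ has no feedthrough from $\hat u$ to $\hat y$. Transposition exchanges the outer tiers. This proves (b).

For (c), a strictly proper stabilizing feedback around $\hat\Sigma$ stabilizes $\Sigma\star K$. Thus $\Sigma$ is part of a stable loop, which requires Assumption 1. ∎

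*Proof of Lemma 2.* Put $\xi=x-\eta$ and $e=[\xi]-h$. Then

$$
\dot\xi=Ax+Lv+B(u'+F\eta)-A_F\eta+g=A\xi+Lv+Bu'+g .
$$

By (5), $w=\Gamma\xi+D_0v+D_1u'$. Also $y'=C\xi+D_2v$. By (6),

$$
\dot e=[A_H\xi+(L+HD_2)v]-A_Hh=A_He .
$$

Finally, $h=[\xi]-e$. This is (4) with $(\xi_{\rm up},\xi_0,\xi_{\rm dn})=(e,\xi,\eta)$. ∎

*Proof of Proposition 1.* If $y'=C\xi+D_2v$, then

$$
A\xi+Lv=A_H\xi+(L+HD_2)v-Hy'.
$$

Hence (6) gives

$$
\varphi([\xi],y',u')=\bar\Pi(A\xi+Lv+Bu').\tag{12}
$$

*Forward direction.* Apply (9) to $\Sigma^+$. This is allowed because $g\in\mathcal W\subset\mathcal V$. By (12),

$$
\dot\xi=\Pi(A\xi+Lv+B\hat u)-\bar\Pi\xi .
$$

The component $\bar\Pi\xi$ is autonomous and stable. When it vanishes, the system is (7). Thus $\Sigma\succeq\Sigma^+\succeq\hat\Sigma$.

*Reverse direction.* We first check that Lemma 2 applies to $\hat\Sigma$.

On $\mathcal V$, the map $\Pi$ is the orthogonal projection onto $\mathcal S\cap\mathcal V$. Hence $\Pi A_F$ leaves $\mathcal S\cap\mathcal V$ invariant, and for nonzero $x$ in this subspace,

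$$
\langle\Pi A_Fx,x\rangle=\langle A_Fx,x\rangle<0 .
$$

So $\mathcal S\cap\mathcal V$ satisfies (5) for $\hat\Sigma$, with feedback $F|_{\mathcal X_0}$.

Likewise, $\Pi$ fixes $\mathcal S$ and induces on $\mathcal X/\mathcal S$ the orthogonal projection onto $\mathcal X_0/\mathcal S$. So $\mathcal S$ satisfies (6) for $\hat\Sigma$, with injection $\Pi H$.

Lemma 2 now gives $\hat\Sigma\succeq\hat\Sigma^+$, where $\hat\Sigma^+$ has an extra input $g\in\mathcal S\cap\mathcal V$ and an extra output $h=[\xi]$. Attach to it the subcontroller with state $\omega\in\mathcal W$, new input $u$, and new output $y$ given by

$$
\begin{aligned}
\dot\omega&=\bar\Pi A_F\omega+\varphi(h,y',u'),& g&=\Pi A_F\omega,\\
u'&=u-F\omega,& y&=y'+C\omega .
\end{aligned}
$$

In the coordinate $x=\xi+\omega$, identity (12) gives

$$
\dot x=A\xi+Lv+Bu'+A_F\omega=Ax+Lv+Bu .
$$

By (5), $w=\Gamma x+D_0v+D_1u$. Also $y=Cx+D_2v$. The result is exactly $\Sigma$, so $\hat\Sigma\succeq\Sigma$. ∎

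*Proof of Theorem 1.* We remove inputs, then outputs, then states.

*Step 1: counting redundant inputs.* Let

$$
\mathcal U_0=\{u:Bu\in\mathcal V,\ D_1u=0\}.
$$

If $s<0$ is not an eigenvalue of $A$, the exponential motion with rate $s$ shows that

$$
G_{wu}(s)u=0\quad\Longrightarrow\quad(sI-A)^{-1}Bu\in\mathcal V.\tag{13}
$$

Choose $\dim u-r_u$ orthonormal vectors in $\ker G_{wu}(s)$, and let $s\to-\infty$ along a sequence on which they converge. We have $s(sI-A)^{-1}B\to B$ and $G_{wu}(s)\to D_1$, so the limits lie in $\mathcal U_0$. Hence a complement $\mathcal U_1$ of $\mathcal U_0$ has dimension at most $r_u$.

*Step 2: removing them.* Split $u=u_0+u_1$ and $F=F_0+F_1$ along $\mathcal U_0\oplus\mathcal U_1$. Then $A+BF_1$ leaves $\mathcal V$ invariant and $(\Gamma+D_1F_1)\mathcal V=0$.

On $\mathcal V$, the map $A+BF_1$ is detectable from $(C,F_1)$. Indeed, an eigenvector with $Cx=0$ and $F_1x=0$ is an eigenvector of $A$ with $\Gamma x=0$, so its eigenvalue is stable by Assumption 1. Choose $J_y$ and $J_u$ with values in $\mathcal V$ such that $A+BF_1+J_yC+J_uF_1$ is Hurwitz on $\mathcal V$. Define

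$$
\tilde\Sigma:\quad\dot x=Ax+Lv+Bu_1+J_yy+J_uu_1,
$$

with control input $u_1\in\mathcal U_1$ and the output equations of (2).

For $\tilde\Sigma$, the same $\mathcal V$ and $\mathcal S$ satisfy (5) and (6), with gains $F_1$ and $H-J_y$. Thus Lemma 2 applies to both systems. Taking $u'=u_1$ in each case:

- The feedback $g=J_yy'+J_uu_1$ turns $\Sigma^+$ into $\tilde\Sigma$.
- The feedback $g=Bu_0-J_yy'-J_uu_1$ turns $\tilde\Sigma^+$ into $\Sigma$.

So $\tilde\Sigma$ is a reversible model of $\Sigma$. It satisfies Assumption 1 by Lemma 1(c).

*Step 3: outputs and states.* By Step 1 for the transpose of $\Sigma$, the space $\{c:c^{\sf T}C\mathcal S=0,\ c^{\sf T}D_2=0\}$ has codimension at most $r_y$. Step 2 left $C$ and $D_2$ unchanged, and it used only (5), (6), and Assumption 1. We may therefore apply Step 2 to the transpose of $\tilde\Sigma$. This leaves at most $r_y$ outputs, and $\mathcal V$ and $\mathcal S$ still satisfy (5) and (6).

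Proposition 1 now reduces the order to $\nu$. A local subcontroller cannot increase $r_u$ or $r_y$, because it multiplies $G_{wu}$ on the right and $G_{yv}$ on the left. Reversibility therefore forces the channel counts to equal $r_u$ and $r_y$. ∎

*Proof of Theorems 2 and 5.* Applying Lemma 1(a) to each cluster proves Theorem 2(a), and shows that the closed-loop map is that of $\Xi_0$ with $K_0$. The tuple is itself a centralized controller.

Conversely, let $K_i'$ decompose $\hat\Sigma_i$ with model $\Sigma_i$. Compose $K_1',\dots,K_N'$ with any stabilizing controller of the original network. By Lemma 1(a), the result stabilizes $\Xi_0$ and gives the same map. This proves Theorem 2(b).

Both conversions act separately on each control channel, so $K_i$ or $K_i'$ can be absorbed into station $i$. This proves Theorem 5. ∎

*Proof of Lemma 3.* The state space of $\Sigma\star K$ is $\mathcal X\oplus\mathcal X_K$. Let $\pi$ be the projection onto $\mathcal X$, and let $\iota=\pi^{\sf T}$. Let $\mathcal R$ and $\mathcal O$ be the reachable and unobservable subspaces of $\Sigma\star K$. We claim that

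$$
\pi\mathcal O\subset\mathcal V,\qquad\pi\mathcal R+\mathcal V=\mathcal X.\tag{14}
$$

A free motion in $\mathcal O$ has $v=0$ and $w=0$, and it decays by detectability. This proves the first relation.

For the second, let $U_v$ and $U$ be the transfer matrices from $v$ and $\hat u$ to $u$ in $\Sigma\star K$. By hypothesis, $G_{wu}(s)U(s)$ and $G_{wu}(s)$ have the same image for all but finitely many $s<0$. For such $s$, any vectors $v$ and $u$ satisfy

$$
u=U_v(s)v+U(s)\hat u+u_0,\qquad G_{wu}(s)u_0=0,
$$

for suitable $\hat u$ and $u_0$. The vector $(sI-A)^{-1}(Lv+B(u-u_0))$ is the plant part of the closed-loop state response to $(v,\hat u)$ at $s$, so it lies in $\pi\mathcal R$. Together with (13), this gives

$$
\operatorname{im}\,(sI-A)^{-1}[L\ \ B]\subset\pi\mathcal R+\mathcal V
$$

for infinitely many $s$. These images span $\mathcal X$ by controllability, which proves (14).

Apply (14) to the transposed systems and take orthogonal complements. This gives

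$$
\iota\mathcal S\subset\mathcal R,\qquad\iota\mathcal S\cap\mathcal O=0.\tag{15}
$$

By (14), $\pi$ induces a map from $\mathcal R$ onto $\mathcal X/\mathcal V$. By (14) and (15), its kernel contains the direct sum $(\mathcal R\cap\mathcal O)\oplus\iota(\mathcal S\cap\mathcal V)$. Therefore

$$
\dim\mathcal R-\dim(\mathcal R\cap\mathcal O)\ge\operatorname{codim}\mathcal V+\dim(\mathcal S\cap\mathcal V).
$$

The left side is the McMillan degree. ∎

*Proof of Theorem 3.* Let $\hat G$ and $G'$ be the transfer matrices of $\hat\Sigma$ and $\Sigma\star K$. Let $\mathcal E_0$ be the environment $v=u_{\mathcal E}$, $y_{\mathcal E}=w$, which gives the controller access to all channels.

*Step 1: soundness forces $G'=\hat G$.* Suppose that $\hat\Sigma$ satisfies Assumption 1 and $(K,\hat\Sigma)$ is sound. In $\mathcal E_0$, every stabilizing controller of $\hat\Sigma$ stabilizes $\Sigma\star K$. In particular, $\Sigma\star K$ is stabilizable and detectable.

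Take stable coprime factorizations $\hat G=R_1^{-1}R_2$ and $G'=R_4R_3^{-1}$. Let $Y_1^{-1}Y_2$ be such a factorization of a strictly proper stabilizing controller of $\hat G$. For every stable strictly proper $Q$, the controller

$$
(Y_1-QR_2)^{-1}(Y_2-QR_1)
$$

stabilizes $\hat G$ [18], and hence $G'$. So $\Omega-Q\Delta$ is nonsingular in the right half-plane, where

$$
\Omega=Y_1R_3-Y_2R_4,\qquad\Delta=R_1(\hat G-G')R_3 .
$$

If $\Delta(s_0)c\ne0$ for a real vector $c$ and some $s_0>0$, we can choose $Q$ with $Q(s_0)\Delta(s_0)c=\Omega(s_0)c$. This is a contradiction, so $G'=\hat G$.

If $\hat\Sigma$ is minimal, the Kalman decomposition of $\Sigma\star K$ now has the form (4). This proves (a).

*Step 2: completeness forces the ranks.* Suppose that $\operatorname{rank}\hat G_{w\hat u}<r_u$. Choose $s_0>0$ outside the spectra of $A$ and $\hat A$, and a real vector $c$, such that

$$
c^{\sf T}\hat G_{w\hat u}(s_0)=0,\qquad c^{\sf T}G_{wu}(s_0)\ne0 .
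$$

Add to $\mathcal E_0$ a measured state $\chi$ with

$$
\dot\chi=s_0\chi+c^{\sf T}\big(w-\hat G_{wv}(s_0)v\big).
$$

With $\Sigma$, the left eigenvector for $s_0$ is $(c^{\sf T}\Gamma(s_0I-A)^{-1},\,1)$. Its product with the input matrix is

$$
c^{\sf T}\big[\,G_{wv}(s_0)-\hat G_{wv}(s_0)\quad G_{wu}(s_0)\,\big]\ne0 .
$$

All other modes are controllable, and all modes are observable, because $\Sigma$ is minimal and $\chi$ is measured. So this interconnection can be stabilized.

With $\hat\Sigma$, the corresponding product is zero, so $s_0$ is an uncontrollable unstable mode. This contradicts completeness. Hence $\operatorname{rank}\hat G_{w\hat u}\ge r_u$. By transposition, $\operatorname{rank}\hat G_{\hat yv}\ge r_y$.

*Step 3: proof of (b).* Completeness in $\mathcal E_0$ gives Assumption 1 for $\hat\Sigma$, so Step 1 applies. Step 2 gives the channel bounds. Since $K$ cannot increase the two ranks, they equal $r_u$ and $r_y$. Lemma 3 gives the degree bound.

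*Step 4: proof of (c).* The hypothesis implies completeness. Hence $\hat\Sigma$ has a strictly proper stabilizing feedback $C_0$ from $(w,\hat y)$ to $(v,\hat u)$. Consider the environment

$$
(v,y_{\mathcal E})=C_0(w,u_{\mathcal E})+d,\qquad z=(w,u_{\mathcal E}).
$$

For $\hat\Sigma$, the controller $\hat u=y_{\mathcal E}$, $u_{\mathcal E}=\hat y$ is stabilizing and gives the map $\hat G(I-C_0\hat G)^{-1}$.

By hypothesis, some stabilizing $K$ gives the same map for $\Sigma$. Regard $K$ as a local subcontroller with $\hat u=y_{\mathcal E}$ and $\hat y=u_{\mathcal E}$. Then $C_0$ stabilizes $\Sigma\star K$, and equality of the closed-loop maps gives $G'=\hat G$. Step 2 and Lemma 3 finish the proof. ∎

*Proof of Theorem 4.* By the Youla parameterization [18], the achievable maps have the form $T_1+T_2QT_3$, and every stable strictly proper $Q$ is allowed. The ranks of $T_2$ and $T_3$ are those of the open-loop maps from $u$ to $z$ and from $d$ to $y$. Since $M_d=M_z=I$, they equal $\sum_ir_{u,i}$ and $\sum_ir_{y,i}$.

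Differences of achievable maps therefore span, over $\mathbb R(s)$, a space of dimension

$$
\Big(\sum_ir_{u,i}\Big)\Big(\sum_ir_{y,i}\Big)>0 .
$$

The same formula holds for the network of the systems $\Sigma_i\star K_i$. Since no individual rank can increase, every rank is preserved.

Each $\Sigma_i\star K_i$ is part of a stable loop, so it is stabilizable and detectable. Lemma 3 bounds its degree below by $\nu_i$. Degrees add under direct sums and are unchanged by the static feedback $v=Mw+d$. ∎

*Proof of Proposition 2.* Each member inherits Assumption 1 from the group. The construction in Theorem 1 keeps $D_0=0$ and $D_1=0$, so both interconnections have the form (2). The members' subcontrollers, taken in parallel, give decompositions in both directions.

The two interconnections, and hence their minimal realizations, thus have the same set $\mathcal T(\cdot,\mathcal E)$ for every $\mathcal E$. Apply Theorem 1 to either minimal realization and Theorem 3(c) to the other. This gives both inequalities between their values of $\nu$. ∎

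*Proof of Proposition 3.* Use the state $(\theta,\dot\theta)$ and put

$$
T=\begin{bmatrix}\mathsf D&\mathsf M\\ \mathsf M&0\end{bmatrix}.
$$

Then $TA=A^{\sf T}T$, $TL=\Gamma^{\sf T}$, and $TB=C^{\sf T}$, so $\mathcal S=(T\mathcal V)^\perp$. Thus $\mathcal S\cap\mathcal V=0$ exactly when the bilinear form $T$ is nondegenerate on $\mathcal V$. Since $\mathsf M\succ0$, this form is nondegenerate on every subspace $\mathcal Z\times\mathcal Z$.

*Part (a).* The condition $w\equiv0$ requires $\theta,\dot\theta\in\ker P^{\sf T}$. Conversely, the actuators can supply the constraint forces, which lie in $\operatorname{im}P$. The constrained motion has positive definite mass, damping, and stiffness, so it decays. Hence $\mathcal V=\ker P^{\sf T}\times\ker P^{\sf T}$ and $\nu=2q$.

*Part (b), Step 1: paths.* Suppose that a set $X$ with $|X|<|\mathcal B|$ separates $\mathcal B$ from $\mathcal A$. Let $U$ be the set reachable from $\mathcal B\setminus X$ without entering $X$. Then $\partial U\subset X$, so

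$$
|\partial U\setminus\mathcal B|\le|X\setminus\mathcal B|<|\mathcal B\setminus X|=|U\cap\mathcal B|,
$$

contrary to (11). Menger's theorem gives the paths.

*Step 2: zeros at infinity.* The path count is as in [22], and we check it for symmetric weights. Put $Z(s)=\mathsf Ms^2+\mathsf Ds+\Lambda$. For $\mathcal A'\subset\mathcal A$ with $|\mathcal A'|=|\mathcal B|$, the corresponding maximal minor of $G_{wu}$ is

$$
\pm\det Z[\mathcal A'^c,\mathcal B^c]\,/\det Z .
$$

Each term of the numerator consists of disjoint paths between $\mathcal B$ and $\mathcal A'$, together with cycles and diagonal entries on the remaining vertices. Its degree is at most $2(r-\ell)$. The terms attaining this degree correspond to shortest path systems. Their leading coefficients are distinct monomials in $(m,\alpha)$.

Hence, for generic $(m,\alpha)$ and every real diagonal $\mathsf D$, the matrix $G_{wu}$ has full row rank and exactly $2\ell$ zeros at infinity. Let $\mathcal V^*$ be the set of states from which $w\equiv0$ is possible, without requiring decay. By [20], $\operatorname{codim}\mathcal V^*=2\ell$, and $\mathcal V=\mathcal V^*$ if there is no finite zero with $\operatorname{Re}s\ge0$.

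*Step 3: finite zeros.* A zero $s$ gives a vector $p\ne0$ with

$$
p_k=0\quad(k\in\mathcal A),\qquad(Z(s)p)_k=0\quad(k\notin\mathcal B).\tag{16}
$$

First take $s=0$, and let $\mathcal A'$ be the endpoints of a path system. By the all-minors matrix-tree theorem [23], $\det\Lambda[\mathcal B^c,\mathcal A'^c]$ is a signed sum of the weights of the spanning forests in which each tree contains exactly one vertex of $\mathcal B$ and one of $\mathcal A'$. The paths extend to such a forest, and distinct forests give distinct monomials. So this minor is generically nonzero, which excludes (16).

Now take $s\ne0$ with $\operatorname{Re}s\ge0$, and let $U$ be the support of $p$. If $U\cap\mathcal B=\emptyset$, then $p^*Z(s)p=0$. This is a quadratic equation in $s$ with positive coefficients, which is impossible.

Otherwise put $\beta=|\partial U\setminus\mathcal B|$. The equations (16) at these $\beta$ vertices read $\sum_{l\in U}\alpha_{kl}p_l=0$. For fixed $p$ with support $U$, they are independent linear conditions on $\alpha$, because they involve disjoint sets of weights. Counting dimensions over $\mathbb C$ shows that, for generic $\alpha$, their solutions $p$ with support $U$ form a set that is empty or has dimension at most $|U|-\beta$.

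Fix such an $\alpha$. With $p$ taken up to scale, the pairs $(s,p)$ have dimension at most $|U|-\beta$, which is less than $|U\setminus\mathcal B|$ by (11). We count over $\mathbb R$ when $s$ is real, taking $p$ real, and over $\mathbb C$ otherwise.

By (16), each pair determines $m_ks^2+d_ks$ for every $k\in U\setminus\mathcal B$. This is one real condition on $(m_k,d_k)$ if $s$ is real, and two otherwise. In both cases the exceptional $(m,d)$ form a semialgebraic set of positive codimension. There are finitely many supports $U$, so generically $\mathcal V=\mathcal V^*$.

The same count gives minimality. A hidden mode has $Z(s)p=0$ with $p=0$ on $\mathcal A\cup\mathcal B$. Connectivity forces $s\ne0$ and $\partial U\ne\emptyset$. The pairs $(s,p)$ then have dimension at most $|U|-1$, and each imposes $|U|$ conditions.

*Step 4: nondegeneracy.* Fix generic $(m,\alpha)$. Write the derivatives $w(0),\dots,w^{(2n-1)}(0)$ as $\mathbf Ox(0)+\mathbf T\mathbf u$, where $\mathbf u$ stacks the input derivatives. Then

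$$
\mathcal V^*=\{x:\mathbf Ox\in\operatorname{im}\mathbf T\}.
$$

The left kernel of the Toeplitz matrix $\mathbf T$ has dimension equal to the number of zeros at infinity. By Step 2, both this dimension and $\operatorname{codim}\mathcal V^*$ equal $2\ell$ for every $\mathsf D$. Cramer's rule therefore gives a basis of $\mathcal V^*$ that is rational in $\mathsf D$ and regular at $\mathsf D=0$.

At $\mathsf D=0$, the even derivatives of $w$ depend only on $\theta(0)$ and the even input derivatives. The odd derivatives depend in the same way on $\dot\theta(0)$ and the odd input derivatives. Thus $\mathcal V^*$ has the form $\mathcal Z\times\mathcal Z$, on which $T$ is nondegenerate.

The determinant of $T$ on $\mathcal V^*$ is therefore a nonzero rational function of $\mathsf D$. Hence generically $\mathcal S\cap\mathcal V=0$ and $\nu=2\ell$. ∎
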